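# Sharp dimension-free rates for the nonlinear reduction of Lipschitz differential equations with time-dependent inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a system of Ordinary Differential Equations (ODEs) of arbitrary dimension, driven by $m$ bounded time-dependent inputs, can be replaced by a nonlinear ODE model with $n$ states. The error is uniform over the inputs and over a fixed time interval. If the right-hand side and the output map are Lipschitz in the Euclidean norm, with given constants and bounded data, the worst-case error has order $n^{-1/2-1/(m+1)}$. The order is $n^{-3/2}$ if the right-hand side is also affine in the input. It is $m\,n^{-1/2}$, for $n>m$, if an input-independent dissipative linear term of arbitrary stiffness is allowed. The upper bounds include the reconstruction of the full state and hold for models represented by Artificial Neural Networks (ANNs) of unrestricted size. The lower bounds already hold for scalar outputs. In the two non-stiff classes, the worst-case Kolmogorov width of the reachable set decays with the same exponents in $\log n$ instead of $n$. Linear projection can therefore need exponentially more variables to reconstruct the state.

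**Keywords:** Model order reduction; Differential equations; Artificial neural networks; Reachable sets; Metric entropy; Lower bounds

## 1. Introduction

Optimization, control and multiscale simulation call for models that carry few internal variables. Model Order Reduction (MOR) starts from a high-fidelity (HF) model, here

$$\dot X(t)=AX(t)+F(X(t),u(t)),\qquad X(0)=X_0\in\mathbb R^N,\qquad y(t)=G(X(t)),\tag{1}$$

and looks for a reduced model

$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n,\qquad \tilde y(t)=g(x(t)),\tag{2}$$

with $n\ll N$ and $\tilde y$ close to $y$ for every input $u$.

Regazzoni, Dedè and Quarteroni [1] represent $f$ and $g$ by ANNs. They prove that ANN models with $n$ states are dense among ODE models with $n$ states. Applied to the HF model, this result uses $n=N$ and guarantees no reduction. Their experiments, however, reach small errors with $n\ll N$, and suggest that the error can decay faster than that of linear projection. In this paper we ask which decay in $n$ can be guaranteed independently of $N$.

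### 1.1. Compression of the state

The state error of projection-based MOR is bounded below by the Kolmogorov width of the set of states. For linear systems, widths are tied to Hankel singular values ([2]), and their slow decay in transport problems has motivated nonlinear methods ([3]). Lower bounds for continuous encoders follow from the Borsuk–Ulam theorem ([4]).

The closest earlier result is due to Cohen, DeVore, Petrova and Wojtaszczyk [5]. If a compact subset of a Hilbert space is covered by $2^n$ balls of radius $\varepsilon$, it admits a Lipschitz encoder and decoder with $O(n)$ variables and error $O(\varepsilon)$. Their proof combines the Johnson–Lindenstrauss lemma with Lipschitz extension. The result is static, and it takes the entropy of the set as given.

### 1.2. Reduction of the dynamics

For problems with finitely many parameters, the latent dimension can be bounded by embedding theorems ([6,7]). These bounds do not apply to arbitrary input signals. Error estimates for latent ODEs under an embedding assumption are given in [8].

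Projection followed by extension of the vector field is a classical way to describe dynamics on attractors ([9]). In discrete time, random projections of contractive state-space systems are studied in [10]. Rates free of the curse of dimensionality are proved in [11] for discrete-time functionals with a Barron-type representation.

### 1.3. Size of reachable sets

Compactness of reachable sets is a classical obstruction to the controllability of bilinear systems in infinite dimension ([12]). A quantitative bound is available when the right-hand side is a Lipschitz function of $(t,u)$ only. The states then lie in a multiple of the convex hull of an $(m+1)$-dimensional set, whose entropy numbers decay at least like $n^{-1/2-1/(m+1)}$ (see [13]). We are not aware of earlier sharp dimension-free bounds under Lipschitz feedback from the state, either for the entropy or for the error of (2).

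### 1.4. Original contributions and outline

Under the Lipschitz and dissipativity assumptions of Sec. 2.1, we obtain:

- matching upper and lower bounds, without logarithmic factors, for the best $n$-state error in three classes of HF models;
- the sharp worst-case entropy of reachable sets when $A=0$;
- the sharp worst-case Kolmogorov widths of these sets, which are only logarithmic in $n$.

These results concern the number of states. They do not bound the number of neurons or the cost of training.

In Sec. 2 we state the results. In Sec. 3 we estimate the entropy of reachable sets, and in Sec. 4 we build the reduced models. Finally, in Sec. 5, we give the test cases that prove the lower bounds.

## 2. The best-approximation problem

### 2.1. The high-fidelity models

We fix $m\ge1$ and $L,T>0$, and we set $U=[-1,1]^m$. Unless otherwise indicated, norms are Euclidean, also on product spaces. The dimension $N$ and the number of outputs $N_y$ are arbitrary. We assume:

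- **(A1) Lipschitz dynamics:** $F:\mathbb R^N\times U\to\mathbb R^N$ is $L$-Lipschitz, $|F(0,0)|\le L$ and $|X_0|\le1$.
- **(A2) Lipschitz output:** $G:\mathbb R^N\to\mathbb R^{N_y}$ is $1$-Lipschitz.
- **(A3) Dissipative linear part:** $AX\cdot X\le0$ for all $X$. No bound on $\|A\|$ is required.

We denote by $\Phi_{\rm sem}$ the class of all such models and by $\Phi_{\rm lip}$ the subclass with $A=0$. The class $\Phi_{\rm aff}\subset\Phi_{\rm lip}$ consists of the models in which $F$ is also affine in $u$.

**Remark 1.** Consider a semilinear heat, wave or Schrödinger equation with a globally Lipschitz reaction term and distributed inputs. Its Galerkin discretizations, written in orthonormal bases for the $L^2$ or energy norm and suitably scaled, belong to $\Phi_{\rm sem}$ with $L$ independent of the mesh. Boundary inputs and inputs that multiply the differential operator, as in the PDE tests of [1], are not covered uniformly in the mesh.

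### 2.2. The reduced models

As in [1], $\Phi_n$ denotes the models (2) with $f$ and $g$ continuous and $f$ Lipschitz in $x$ uniformly in $u$. The Lipschitz constant is arbitrary. Writing $\varphi u$ for the output of a model $\varphi$, we set

$$e_n(\varphi)=\inf_{\widehat\varphi\in\Phi_n}\ \sup_{u\in C^0([0,T];U)}\ \sup_{t\in[0,T]}|(\varphi u)(t)-(\widehat\varphi u)(t)|,\qquad E_n(\Phi)=\sup_{\varphi\in\Phi}e_n(\varphi).$$

By [1, Proposition 4], the models in which $f$ and $g$ are feed-forward tanh networks are dense in $\Phi_n$ for this error. Restricting the infimum to ANN models therefore leaves $e_n$ unchanged.

Every measurable $U$-valued input is an almost everywhere limit of continuous ones. The corresponding states converge uniformly, by dominated convergence and the Gronwall lemma. We may thus use measurable inputs throughout.

The *reachable set* $R$ consists of the states $X(t)$, over all inputs and all $t\in[0,T]$. For a bounded set $S$, the entropy $H(S,\varepsilon)$ is the logarithm of the least number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover $S$. The Kolmogorov width is $d_n(S)=\inf_{\dim V\le n}\sup_{z\in S}\operatorname{dist}(z,V)$.

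### 2.3. Main results

For the two non-stiff classes we set

$$d=\begin{cases}0&\text{for }\Phi_{\rm aff},\\ m&\text{for }\Phi_{\rm lip},\end{cases}\qquad \alpha=\frac12+\frac1{d+1},\qquad p=\frac1\alpha=\frac{2(d+1)}{d+3}<2 .$$

Unless otherwise stated, the positive constants $c,C$ and those implied by $\asymp$ depend only on $m,L,T$.

**Theorem 1.**

*(i) For all $n\ge1$,*
$$E_n(\Phi_{\rm aff})\asymp n^{-3/2},\qquad E_n(\Phi_{\rm lip})\asymp n^{-\frac12-\frac1{m+1}}.$$
*The upper bounds are achieved with $f$ $8L$-Lipschitz and $g$ $4$-Lipschitz.*

*(ii) For all $n>m$, with constants depending only on $L$ and $T$,*
$$E_n(\Phi_{\rm sem})\asymp m\,n^{-1/2}.$$
*In the upper bound one state is a clock, and the Lipschitz bounds of (i) hold for each fixed value of the clock.*

*All three lower bounds hold with $N_y=1$.*

**Theorem 2.** *Let $\Phi$ be $\Phi_{\rm aff}$ or $\Phi_{\rm lip}$. For all sufficiently small $\varepsilon>0$ and all $n\ge2$,*
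$$\sup_{\varphi\in\Phi}H(R,\varepsilon)\asymp\varepsilon^{-p},\qquad \sup_{\varphi\in\Phi}d_n(R)\asymp(\log n)^{-\alpha}.$$

Taking $G$ to be the identity, $C\varepsilon^{-p}$ nonlinear states suffice to reconstruct the full state of any non-stiff model within $\varepsilon$. A linear basis may need $\exp(c\varepsilon^{-p})$ elements. Polynomial decoders of fixed degree $q$ do not remove the exponential gap, since their range lies in a subspace of dimension at most $(n+1)^q$.

## 3. Entropy of reachable sets

We round the increments of a trajectory at random and without bias, so that the errors add up in squares. The nonlinear part of each increment is described by a rescaled reachable set. This yields an inequality that bounds the entropy in terms of itself.

### 3.1. Unbiased codes

We say that $S\subset\mathbb R^N$ has a *$(b,\sigma)$-code* if there is a discrete probability $\nu$ on $\mathbb R^N$ such that every $s\in S$ admits a discrete random vector $\hat s$ with

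$$\mathbb E\hat s=s,\qquad \mathbb E|\hat s-s|^2\le\sigma^2,\qquad \mathbb E\log\frac1{\nu(\hat s)}\le b.$$

A finite set has a $(\log\#S,0)$-code, and multiplying a set by $\lambda>0$ multiplies $\sigma$ by $\lambda$. Codes for $S$ and $S'$ give a $(b+b',\sigma+\sigma')$-code for $S+S'$, by independent rounding and convolution of the two probabilities.

Part (b) below combines Maurey's sampling argument ([14]) with the randomized telescoping sum used in unbiased Monte Carlo estimation ([15]).

**Proposition 1.**

*(a) If $|z_{i+1}-z_i|\le\rho$ for $1\le i<K$, then $\operatorname{conv}\{z_1,\dots,z_K\}$ has a $(K\log8,\ \rho/\sqrt K)$-code.*

*(b) Let $0<p<2$ and $B\ge1$. Let $S_1,\dots,S_K$ lie in the ball of radius $\rho$ about $0$, with $H(S_i,\rho\eta)\le B\eta^{-p}$ for $0<\eta<1$. Then $\operatorname{conv}\bigcup_iS_i$ has a $(C_pK,\ C_p\rho\sqrt{B/K})$-code, where $C_p$ depends only on $p$.*

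**Proof.** (a) Write $s=z_1+\sum_{i<K}c_i(z_{i+1}-z_i)$ with $1\ge c_1\ge\dots\ge c_{K-1}\ge0$. Round each $Kc_i$, independently and without bias, to $\lfloor Kc_i\rfloor$ or $\lfloor Kc_i\rfloor+1$. The resulting vector has variance at most $\rho^2/K$. There are at most $4^K$ monotone sequences of floors, hence at most $8^K$ outcomes over all $s$. Take $\nu$ uniform on them.

(b) We may take $\rho=1$. Set $\beta=(p+2)/2$, so that $\max\{1,p\}<\beta<2$, and

$$\pi_k=\frac{2^{-\beta k}}{2B}\quad(k\ge1),\qquad \pi_0=1-\sum_{k\ge1}\pi_k\ge\frac12 .$$

Fix minimal $2^{-k}$-nets of $S_i$, using $\{0\}$ for $k=0$. For $z\in S_i$, let $z_k$ be a nearest point of the $k$-th net. Put $\hat z=0$ with probability $\pi_0$, and $\hat z=(z_k-z_{k-1})/\pi_k$ with probability $\pi_k$. Then

$$\mathbb E\hat z=z,\qquad \mathbb E|\hat z|^2\le\sum_{k\ge1}\frac{9\cdot4^{-k}}{\pi_k}\le C_pB.$$

Let $\nu_i$ be the law obtained when $z_k$ and $z_{k-1}$ are replaced by independent uniform points of the two nets. Since $\pi_k\log(1/\pi_k)\le\sqrt{\pi_k}$ and $\beta>p$,

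$$\mathbb E\log\frac1{\nu_i(\hat z)}\le\log2+\sum_{k\ge1}\pi_k\Big(\log\frac1{\pi_k}+2B\,2^{kp}\Big)\le C_p .$$

We notice that this bound does not depend on $B$.

A point $s$ of the convex hull equals $\mathbb Ez$ for a finitely supported random pair $(i,z)$ with $z\in S_i$. Draw $K$ independent copies $(i_l,z^l)$, round them independently, and let $\hat s$ be the average of the $\hat z^l$. Its mean is $s$ and its variance is at most $C_pB/K$.

To define $\nu$, choose uniformly a nondecreasing sequence of $K$ indices, sample independently from the corresponding $\nu_i$, and average. There are at most $4^K$ such sequences, and averages are invariant under permutations. Hence $\nu(\hat s)\ge4^{-K}\prod_l\nu_{i_l}(\hat z^l)$, which gives the claim. $\square$

**Proposition 2.** *Let $b,\sigma>0$, and suppose that for each $X\in\mathbb R^N$ a set $S(X)$ has a $(b,\sigma)$-code. Let $\Gamma$ be the set of end points $X_J$ of all recursions*
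$$X_0=0,\qquad X_{j+1}=X_j+\Psi_j(X_j),$$
*where the $\Psi_j$ are $\ell$-Lipschitz and $\Psi_j(X)\in S(X)$ for every $X$. Then*
$$H\big(\Gamma,\ 2e^{\ell J}\sigma\sqrt J\big)\le2Jb .$$

**Proof.** Let $\nu_X$ be the probability in the code of $S(X)$. Let $\boldsymbol\nu$ be the law of the $J$-step Markov chain that starts at $0$ and has increments of law $\nu_X$ at $X$. This law does not depend on the $\Psi_j$.

Given the $\Psi_j$, set $\hat X_0=0$ and $\hat X_{j+1}=\hat X_j+\hat s_j$, where $\hat s_j$ is the rounding of $\Psi_j(\hat X_j)$ in the code of $S(\hat X_j)$. The errors $\hat s_j-\Psi_j(\hat X_j)$ are martingale differences. Therefore $a_j=(\mathbb E|\hat X_j-X_j|^2)^{1/2}$ satisfies

$$a_j\le\sigma\sqrt J+\ell\sum_{i<j}a_i,\qquad\text{so that}\qquad a_J\le e^{\ell J}\sigma\sqrt J .$$

Moreover, $\mathbb E\log(1/\boldsymbol\nu(\hat X_0,\dots,\hat X_J))\le Jb$. By Markov's inequality, with probability at least $1/4$ we have both $|\hat X_J-X_J|\le2e^{\ell J}\sigma\sqrt J$ and $\boldsymbol\nu(\hat X_0,\dots,\hat X_J)\ge e^{-2Jb}$. At most $e^{2Jb}$ paths satisfy the latter condition, and their end points are the required centers. $\square$

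### 3.2. The entropy bound

**Proposition 3.** *For every model of $\Phi_{\rm aff}$ or $\Phi_{\rm lip}$, with the corresponding exponent $p$, we have $H(R,\varepsilon)\le C\varepsilon^{-p}$ for all $\varepsilon>0$.*

**Proof.** *Step 1: normalization.* Let $\Lambda=\max\{1,(2m+1)LT\}$. We call *normalized* a system $\dot Y=F(Y,v)$, $Y(0)=0$, on $[0,1]$, with inputs in a cube $Q$, such that

$$|F|\le1,\qquad |F(Y,v)-F(Y',v')|\le\Lambda|Y-Y'|+|v-v'|.$$

It is of *type I* if $Q=U$. It is of *type II* if $Q=[-1,1]^{m+1}$ and $F$ is linear in $v$.

HF trajectories stay in a ball of radius $C$. Composing $F$ with the projection of $X$ onto this ball makes it bounded by $C$ without changing $R$. In the affine case we write $F=F_0+\sum_iu_iF_i$ and replace it by $\sum_{i=0}^mv_iF_i$, which can only enlarge $R$. Up to these changes, $Y(t)=(X(Tt)-X_0)/C$ solves a normalized system. It thus suffices to treat type I with $d=m$ and type II with $d=0$.

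Fix the type and the dimension $N$. Let $h(\varepsilon)$ be the supremum of $H(R,\varepsilon)$ over the normalized systems of this type in $\mathbb R^N$. Their reachable sets lie in the unit ball, so $h(\varepsilon)=0$ for $\varepsilon\ge1$ and

$$B:=1+\sup_{\varepsilon>0}\varepsilon^ph(\varepsilon)<\infty .$$

We have to bound $B$ independently of $N$.

For $0<\tau\le1$ and $X\in\mathbb R^N$, the field $(Z,v)\mapsto F(X+\tau Z,v)$ is again normalized. Let $R^{X,\tau}$ be its reachable set. A trajectory of $F$ starting at $X$ stays in $X+\tau R^{X,\tau}$ for a time $\tau$. For a fixed input, its increment over that time is an $(e^{\Lambda\tau}-1)$-Lipschitz function of $X$.

Fix an integer $J\ge3$, and set $\delta=1/J$ and $K=J^d$.

*Step 2: increments of type I.* Divide $U$ into $K$ cubes $u^i+\delta U$, numbered so that consecutive cubes share a face. Every increment from $X$ over a time $\delta$ belongs to

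$$S(X)=\delta\operatorname{conv}\{F(X,u^i)\}_{i\le K}+\delta\operatorname{conv}\bigcup_iS_i,$$

where $S_i$ is the image of $R^{X,\delta}\times Q$ under

$$(Z,v)\mapsto F(X+\delta Z,u^i+\delta v)-F(X,u^i).\tag{3}$$

By Proposition 1(a), the first summand of $S(X)$ has a $(CK,\ 2\delta^2/\sqrt K)$-code.

*Step 3: increments of type II.* Given an input $v$, write

$$\int_0^{j\delta}v\,dt=W_j+\delta r_j,\qquad W_j\in\delta\mathbb Z^{m+1},\quad r_j\in Q,\quad r_0=0.$$

Replace the input on $[j\delta,(j+1)\delta]$ by a block of three pieces, each of duration $\delta$: the constant $r_j$, the original input, and the constant $-r_{j+1}$. By linearity in $v$, the last piece of a block is undone by the first piece of the next one. Hence $Y(1)$ is obtained from the end point of the $J$ blocks by applying the constant input $r_J$ for a time $\delta$. This final correction is $C$-Lipschitz in the end point and in $r_J$.

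The integral of the input over a block is $W_{j+1}-W_j\in\delta\{-3,\dots,3\}^{m+1}$. Extending $F(X,\cdot)$ linearly, every increment from $X$ over a block thus belongs to

$$S(X)=F\big(X,\delta\{-3,\dots,3\}^{m+1}\big)+3\delta\operatorname{conv}S_1,$$

where $S_1$ is the image of $R^{X,3\delta}\times Q$ under

$$(Z,v)\mapsto F(X+3\delta Z,v)-F(X,v).\tag{4}$$

The first summand has at most $7^{m+1}$ elements.

*Step 4: closing the estimate.* The maps (3) and (4) vanish at the origin and are $C\delta$-Lipschitz on the convex set $\{|Z|\le1\}\times Q$. For (4), the bound in $v$ holds because the map is linear in $v$ and bounded by $3\Lambda\delta$ on $Q$. Centers of coverings can be projected onto this convex set. Thus, for some $\rho=C\delta$, each $S_i$ lies in the ball of radius $\rho$ and

$$H(S_i,\rho\eta)\le h(\eta)+H(Q,\eta)\le CB\eta^{-p},\qquad0<\eta<1.$$

By Proposition 1(b), in both cases $S(X)$ has a $(CK,\ C\delta^2\sqrt{B/K})$-code. We apply Proposition 2 with $\ell\le C\delta$. The end points have entropy at most $CJ^{d+1}$ at radius $C\sqrt B\,J^{-(d+3)/2}$.

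For type II, covering the values of $r_J$ at radius $J^{-3/2}$ adds $C\log J$ to the entropy. The states reached at time $t$ by $F$ are those reached at time $1$ by the normalized field $tF$. Since trajectories are $1$-Lipschitz, a time grid of step $J^{-(d+3)/2}$ accounts for all times and adds another $C\log J$. We obtain

$$h\big(C_1\sqrt B\,J^{-(d+3)/2}\big)\le C_2J^{d+1}\qquad\text{for all }J\ge3,$$

with $C_1\ge1$ and $C_2$ independent of $N$ and $B$.

For $0<\varepsilon<1$, let $J\ge3$ be the least integer for which this radius is at most $\varepsilon$. Then $J\le3(C_1\sqrt B/\varepsilon)^{2/(d+3)}$, so $h(\varepsilon)\le CB^{p/2}\varepsilon^{-p}$. Hence $B\le1+CB^{p/2}$. Since $B$ is finite and $p<2$, we conclude that $B\le C$. $\square$

## 4. Building the reduced models

### 4.1. From a projection to an ODE

We say that a linear map $P$ is *$\eta$-faithful* on $S$ if

$$\tfrac12|z-z'|-\eta\le|Pz-Pz'|\le2|z-z'|+\eta\qquad\text{for all }z,z'\in S.$$

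The next result is a dynamical version of the argument of [5]. It requires the same map to be faithful on the states and on the velocities.

**Proposition 4.** *Consider $\dot Y=F_t(Y,u)$, $y=G_t(Y)$, on a Euclidean space, with reachable set $R$. Suppose that $F$ and $G$ are jointly continuous, $F_t$ is $L$-Lipschitz and $G_t$ is $1$-Lipschitz. Let $P$ take values in $\mathbb R^n$, and let it be $\eta$-faithful on $R$ and $\eta_t$-faithful on $F_t(R\times U)$, where $\eta>0$ and $t\mapsto\eta_t\ge0$ is continuous. Then a model with $n$ states and a clock has error at most*
$$C(L,T)\Big(\eta+\int_0^T\eta_t\,dt\Big).$$
*For each value of the clock, $f$ is $8L$-Lipschitz and $g$ is $4$-Lipschitz. If $F_t,G_t,\eta_t$ do not depend on $t$, no clock is needed.*

**Proof.** We first make an observation. Suppose that a bounded family of pairs $(a_i,b_i)$ in Euclidean spaces satisfies $|b_i-b_j|\le\lambda(|a_i-a_j|+\rho)$, with $\rho>0$. On a maximal subfamily with $\rho$-separated $a_i$, the map $a_i\mapsto b_i$ is $2\lambda$-Lipschitz. By Kirszbraun's theorem it has a $2\lambda$-Lipschitz extension $\psi$ to the whole space. By maximality, $|\psi(a_i)-b_i|\le4\lambda\rho$ for every $i$. Projecting onto a ball that contains the $b_i$, we may take $\psi$ bounded.

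For $a=(PY,u)$ and $a'=(PY',u')$ with $Y,Y'\in R$, faithfulness gives

$$|PF_t(Y,u)-PF_t(Y',u')|\le4L(|a-a'|+\eta)+\eta_t,$$
$$|G_t(Y)-G_t(Y')|\le2(|PY-PY'|+\eta).$$

The observation yields an $8L$-Lipschitz map $f_t$ and a $4$-Lipschitz map $g_t$, with errors $16L\eta+4\eta_t$ and $8\eta$.

In the time-dependent case we construct these maps on a time grid, interpolate linearly, and extend them constantly outside $[0,T]$. Since they are bounded, the interpolants are also Lipschitz in $t$. On a fine enough grid, uniform continuity gives

$$|f_t(PY,u)-PF_t(Y,u)|\le17L\eta+4\eta_t,\qquad |g_t(PY)-G_t(Y)|\le9\eta$$

on $[0,T]\times R\times U$. Let $\dot x=f_t(x,u)$ with $x(0)=PY(0)$. By the Gronwall lemma,

$$|x(t)-PY(t)|\le e^{8LT}\Big(17LT\eta+4\int_0^T\eta_s\,ds\Big).$$

The output $g_t(x)$ has error at most $4|x-PY|+9\eta$. $\square$

In the rest of this section, $P$ is a matrix with $n$ rows and independent $\mathcal N(0,1/n)$ entries.

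### 4.2. Non-stiff models

**Proposition 5.** *The upper bounds of Theorem 1(i) hold.*

**Proof.** Let $S$ be $R$ or $F(R\times U)$. By Proposition 3, $H(S,\varepsilon)\le C_0\varepsilon^{-p}$ for all $\varepsilon>0$. We use a standard chaining argument. Choose $\varepsilon$ with $C_0\varepsilon^{-p}=n/32$, and $2^{-k}\varepsilon$-nets $S_k$ with $\log\#S_k\le2^{kp}n/32$.

For a unit vector $z$ and $s>0$, the usual chi-squared tail bounds give

$$\mathbb P(|Pz|>1+s)\le e^{-ns^2/2},\qquad \mathbb P(|Pz|<1/2)\le e^{-n/8}.$$

We require that $P$ be $0$-faithful on $S_0$, and that $|P(z-z')|\le(1+2^{kp/2})|z-z'|$ on $S_k\times S_{k-1}$ for all $k\ge1$. These conditions fail with probability at most

$$2e^{-n/16}+\sum_{k\ge1}\exp\big(-\tfrac7{16}2^{kp}n\big),$$

which is less than $1/4$ for $n\ge n_0(p)$. When they hold, any $z\in S$ and its nearest points $z_k\in S_k$ satisfy

$$|P(z-z_0)|\le\sum_{k\ge1}|P(z_k-z_{k-1})|\le3\varepsilon\sum_{k\ge1}2^{-k}(1+2^{kp/2})\le C\varepsilon .$$

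Hence $P$ is $Cn^{-\alpha}$-faithful on $S$. Some $P$ has this property for both sets, and Proposition 4 applies. For $n<n_0$, the constant output $G(X_0)$ has error at most $C$. $\square$

### 4.3. Semilinear models

For a standard Gaussian vector $\gamma$, let $w(S)=\mathbb E\sup_{z\in S}\gamma\cdot z$. This quantity is additive under Minkowski sums and Cartesian products, and $w(U)\le m$. We use two known results for bounded sets.

- If $\psi$ is $\lambda$-Lipschitz, then $w(\psi(S))\le\lambda w(S)$. This follows from the Sudakov–Fernique inequality ([16, Theorem 7.2.11]).
- Let $\operatorname{dev}(S)=\sup_{z,z'\in S}\big||P(z-z')|-|z-z'|\big|$. Then $\mathbb E\operatorname{dev}(S)\le C_*w(S)/\sqrt n$, with $C_*$ an absolute constant ([16, Theorem 9.1.1]).

We remove $A$ by an explicit form of the Sz.-Nagy dilation ([17]). We then propagate $w$ through the time steps, as is done through the layers of a network in learning theory (see e.g. [18]).

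**Proposition 6.** *The upper bound of Theorem 1(ii) holds.*

**Proof.** *Step 1: removing $A$.* Let $M=(-A-A^\top)^{1/2}$. Define $V(t):\mathbb R^N\to L^2(0,T;\mathbb R^N)\oplus\mathbb R^N$ by

$$V(t)z=\Big(r\mapsto\mathbb 1_{\{r>t\}}Me^{(r-t)A}z,\ \ e^{(T-t)A}z\Big).$$

Integrating the identity $\frac d{dr}(e^{rA}z\cdot e^{rA}z')=-Me^{rA}z\cdot Me^{rA}z'$ gives

$$V(t)^*V(s)=e^{(t-s)A},\qquad0\le s\le t\le T.$$

In particular, $V(t)$ is an isometry. It depends continuously on $t$. Let $\widetilde V$ be its piecewise linear interpolant on a time grid. Then $\|\widetilde V(t)\|\le1$, and all the ranges lie in one finite-dimensional space. On this space consider the system with

$$F_t(Y,u)=\widetilde V(t)F(\widetilde V(t)^*Y,u),\qquad G_t(Y)=G(\widetilde V(t)^*Y),\qquad Y_0=\widetilde V(0)X_0 .$$

The function $\widetilde V(t)^*Y(t)$ solves the Duhamel equation of (1) with $e^{(t-s)A}$ replaced by $\widetilde V(t)^*\widetilde V(s)$. As the grid is refined, these kernels converge uniformly. By the Gronwall lemma, $\widetilde V(t)^*Y(t)$ converges to $X(t)$ uniformly in $t$ and $u$.

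It therefore suffices to reduce the new system with constants independent of the grid. Here $F_t$ is $L$-Lipschitz, $G_t$ is $1$-Lipschitz and $|F_t(Y_0,0)|\le2L$. From now on $R$ is the reachable set of this system.

*Step 2: the width of $R$.* For a time step $\tau$ dividing $T$, set

$$\Gamma_0=\{Y_0\},\qquad \Gamma_{k+1}=\Gamma_k+\tau\big(F_{k\tau}(\Gamma_k\times U)\cup\{0\}\big).$$

The set $\Gamma_k$ contains all forward Euler iterates up to step $k$. Since $w(S\cup\{0\})\le w(S)+|z|$ for any $z\in S$, we have

$$w(\Gamma_{k+1})\le w(\Gamma_k)+\tau L\big(w(\Gamma_k)+m+2\big).$$

Thus $w(\Gamma_{T/\tau})\le(m+2)e^{LT}$. The Euler scheme converges for each continuous input, so every finite subset of $R$ is approximated by points of $\Gamma_{T/\tau}$ as $\tau\to0$. Therefore

$$w(R)\le(m+2)e^{LT},\qquad w(F_t(R\times U))\le L(w(R)+m).$$

*Step 3: projection.* By the deviation bound and Fubini's theorem, some $P$ satisfies

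$$\operatorname{dev}(R)+\int_0^T\operatorname{dev}(F_t(R\times U))\,dt\le C(L,T)\frac m{\sqrt n}.$$

The integrand is continuous in $t$, and we take it as $\eta_t$. With $\eta=\operatorname{dev}(R)+m/\sqrt n$, Proposition 4 gives $e_{n+1}(\varphi)\le C(L,T)\,m/\sqrt n$ for all $n\ge1$. $\square$

## 5. Lower bounds

Our test cases have two phases. The first stores a vector in the HF state, and the second reveals it through a scalar output. The following criterion adapts the Borsuk–Ulam argument of [4].

**Proposition 7.** *Let $k\ge2n$, and let $u_a$, $a\in[-1,1]^k$, be inputs on $[0,T/2]$ that depend continuously on $a$ in the supremum norm. Suppose that, for each $a$, the inputs $u_a$ and $u_{-a}$ have a common continuation on $(T/2,T]$ for which the outputs of $\varphi$ at time $T$ differ by at least $2\kappa|a|$. Then $e_n(\varphi)\ge\kappa\sqrt{k/2}$.*

**Proof.** For $s$ in the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$, let $q_s$ be the polynomial of degree at most $n$ with coefficients $s$. At most $n$ of the numbers $q_s(1),\dots,q_s(k)$ vanish. By compactness, the $(n+1)$-th smallest of their moduli is bounded below by some $\mu>0$.

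Let $a(s)$ have as entries the numbers $q_s(l)/\mu$, truncated to $[-1,1]$. This map is continuous and odd, and $|a(s)|^2\ge k-n\ge k/2$.

For any model in $\Phi_n$, the state $x(T/2)$ produced by $u_{a(s)}$ defines a continuous map $\mathbb S^n\to\mathbb R^n$. By the Borsuk–Ulam theorem, it takes the same value at some pair $\pm s$. Under a common continuation, the two reduced outputs at time $T$ coincide. One of them therefore has error at least $\kappa|a(s)|$. $\square$

For an integer $J\ge1$, set $\Delta=T/(2J)$ and $I_j=((j-1)\Delta,j\Delta)$, $1\le j\le J$. Define

$$\chi_j(t)=\Delta^{-1}\operatorname{dist}\big(t,\ \mathbb R\setminus(I_j\cup(I_j+T/2))\big).$$

These functions take values in $[0,1/2]$ and are $\Delta^{-1}$-Lipschitz. We will use the following elementary fact: a vector field with $\lambda$-Lipschitz components, at most one of which is nonzero at each point, is $\sqrt2\lambda$-Lipschitz.

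In Test cases 1–3 the initial state is zero and the output is $|Z|$, where $Z$ is a block of state variables. Applying $u_a$ and then a time shift of $u_{a'}$ will give

$$Z(T)=D(a+a'),\qquad D\text{ linear},\qquad |Da|\ge\kappa|a|.\tag{5}$$

Proposition 7 then applies, with the continuation given by $a'=-a$.

### 5.1. Test case 1: affine inputs

Let $[q]_\Delta$ be the truncation of $q$ to $[-\Delta,\Delta]$. Consider

$$\dot\theta=L,\qquad \dot q=c\,u_1,\qquad \dot Z_j=c\,\chi_j(\theta/L)\,[q]_\Delta,\quad1\le j\le J.$$

The products are Lipschitz uniformly in $J$, and at most one is nonzero at each point. For a small $c\in(0,1]$ independent of $J$, the field is $L/2$-Lipschitz and the model belongs to $\Phi_{\rm aff}$.

Let $u_a=a_je_1$ on the first half of $I_j$ and $u_a=-a_je_1$ on the second half, where $e_1$ is the first coordinate vector. Then $q=c\,a_j\Delta\chi_j$ on $I_j$, and $q(T/2)=0$. Since $\int_{I_j}\chi_j^2=\Delta/12$, Eq. (5) holds with

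$$k=J,\qquad D=\kappa I,\qquad \kappa=c^2\Delta^2/12.$$

Taking $J=2n$ gives $E_n(\Phi_{\rm aff})\ge c'n^{-3/2}$.

### 5.2. Test case 2: nonlinear inputs

Set $\delta=1/J$ and $K=J^m$, and divide $U$ into the cubes $u^i+\delta U$ of Sec. 3.2. Let $\psi(v)$ be the truncation of $v_1$ to $[-r(v),r(v)]$, where $r(v)=(1-|v|_\infty)_+$. This function is $1$-Lipschitz and vanishes outside the open cube $(-1,1)^m$. It satisfies $\psi(ae_1/2)=a/2$ for $|a|\le1$. Consider

$$\dot\theta=L,\qquad \dot Z_{ji}=c\,\chi_j(\theta/L)\,\delta\,\psi\Big(\frac{u-u^i}\delta\Big),\quad j\le J,\ i\le K.$$

As before, the field is $L/2$-Lipschitz for a small $c$ independent of $J$, and the model belongs to $\Phi_{\rm lip}$.

Divide $I_j$ into $K$ intervals $I_{ji}$, on each of which $\chi_j$ has integral $\Delta/(4K)$. Let $u_a=u^i+\frac\delta2a_{ji}e_1$ on $I_{ji}$. Then Eq. (5) holds with

$$k=J^{m+1},\qquad D=\kappa I,\qquad \kappa=\frac{c\,\delta\Delta}{8K}.$$

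Thus $\kappa\sqrt k\asymp J^{-(m+3)/2}=k^{-\alpha}$. The least $J$ with $k\ge2n$ gives the lower bound for $\Phi_{\rm lip}$.

### 5.3. Test case 3: periodic transport

For $1\le r\le m$ and integers $-J/2<l\le J/2$, consider the complex variables

$$\dot Z_{rl}=\mathrm i\omega l\,Z_{rl}+LJ^{-1/2}u_r,\qquad\omega=4\pi/T.$$

This is a Fourier discretization of $m$ forced transport equations. In real coordinates $A$ is skew-symmetric and $F$ is $L$-Lipschitz, so the model belongs to $\Phi_{\rm sem}$.

Let the $r$-th component of $u_a$ equal $a_{rj}$ on $I_j$. Then

$$Z_{rl}(T/2)=L\beta_l\,J^{-1/2}\sum_{j=1}^Ja_{rj}e^{-2\pi\mathrm il(j-1)/J},\qquad \beta_l=\int_0^\Delta e^{-\mathrm i\omega ls}\,ds .$$

We have $|\beta_l|\ge2\Delta/\pi$, the discrete Fourier transform is unitary, and $e^{TA/2}=I$. Hence Eq. (5) holds with $k=mJ$ and $\kappa=LT/(\pi J)$. For $n\ge m$, take $J=\lceil2n/m\rceil\le3n/m$. We obtain

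$$E_n(\Phi_{\rm sem})\ge\frac{LT}{3\pi}\frac m{\sqrt n}.$$

Together with Propositions 5 and 6, Test cases 1–3 prove Theorem 1. $\square$

### 5.4. Test case 4: slowly decaying Kolmogorov widths

We now prove Theorem 2. The entropy upper bound is Proposition 3. It shows that $n$ balls of radius $C(\log n)^{-\alpha}$ cover $R$. The span of their centers gives the upper bound for $d_n(R)$.

For the lower bounds, start from Test case 1 or 2. There $k=J^{d+1}$, $Z(T/2)=\kappa a$, and $\rho:=\kappa\sqrt k/2\asymp k^{-\alpha}$. Let $\mathcal C\subset\{-1,1\}^k$ be a maximal set with pairwise Hamming distances at least $k/4$. By Hoeffding's inequality, $\#\mathcal C\ge e^{k/8}$.

The points $\kappa a$, $a\in\mathcal C$, are at least $2\rho$ apart. Thus $H(R,\varepsilon)\ge k/8$ for $\varepsilon<\rho$. Taking the largest $J$ with $\rho>\varepsilon$ gives the entropy lower bound.

Next, append the states

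$$\dot W_a=c\,\chi(\theta/L)\,(\rho-|Z-\kappa a|)_+,\qquad W_a(0)=0,\quad a\in\mathcal C,$$

where $\chi(t)$ is the truncation of $t-T/2$ to $[0,T]$. At most one of these right-hand sides is nonzero at each point. For a small $c$ independent of $J$, the enlarged model therefore stays in the same class.

For $a\in\mathcal C$, apply $u_a$ and then the shifted input with parameter $0$. In the second phase $Z$ remains equal to $\kappa a$. Hence $W(T)$ is $c\rho T^2/8$ times the $a$-th coordinate vector.

The squared distances of these $\#\mathcal C$ coordinate vectors from a subspace of dimension at most $n$ sum to at least $\#\mathcal C-n$. Projecting onto the variables $W$ does not increase widths. Therefore $d_n(R)\ge c'\rho$ whenever $\#\mathcal C\ge2n$. The least $J$ with $k\ge8\log(2n)$ gives $d_n(R)\ge c''(\log n)^{-\alpha}$. $\square$

**Remark 2.** Only states at time $T$ were used in the width bound. It therefore also applies to bases that depend on time but not on the input.

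### 5.5. Test case 5: inputs acting on the stiff term

Finally, we show that Theorem 1(ii) fails if $A$ may depend on the input. Let $m=2$, let $k\ge2n$ be odd, and let $\mathbf e_0,\dots,\mathbf e_k$ be the coordinate vectors of $\mathbb R^{k+1}$. Let $A_1$ generate the unit-speed rotations of the plane $(\mathbf e_0,\mathbf e_1)$. The cyclic shift of $\mathbf e_1,\dots,\mathbf e_k$ has determinant one, so it equals $\exp A_2$ for a skew-symmetric $A_2$. Consider

$$\dot X=\frac{4k}T(u_1A_1+u_2A_2)X,\qquad X(0)=\mathbf e_0,\qquad y=|X-\mathbf e_0|.$$

Set $\vartheta_j=a_j/\sqrt k$. On $2k$ equal subintervals of $[0,T/2]$, let $u_a$ take the values $(\vartheta_1,0),(0,1),\dots,(\vartheta_k,0),(0,1)$. In a fixed order, the last $k$ coordinates of the resulting state $X_a$ are $\sin\vartheta_j\prod_{i<j}\cos\vartheta_i$. The products of cosines are at least $1-\frac12\sum_i\vartheta_i^2\ge\frac12$. Hence

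$$|X_a-X_{-a}|\ge\sin(1)\,|a|/\sqrt k .$$

The continuation $-u_a(T-t)$ is an isometry that returns $X_a$ to $\mathbf e_0$. The two outputs are therefore $0$ and $|X_a-X_{-a}|$. Proposition 7 gives $e_n(\varphi)\ge\sin(1)/(2\sqrt2)>1/4$. Thus the worst-case error over such models does not tend to zero.

## 6. Conclusions and perspectives

We have determined the worst-case accuracy of $n$-state ODE models, and hence of the ANN models of [1], for three classes of HF models on a fixed time interval. Lipschitz continuity in the Euclidean norm guarantees an algebraic rate that is independent of the HF dimension. An input-independent dissipative linear term lowers this rate to $n^{-1/2}$, whatever its stiffness. No choice of architecture or training data within the form (2) can improve the exponents. In the non-stiff classes, the worst-case advantage over linear projection for reconstructing the state is exponential in the number of variables.

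Our upper bounds are existence results. Their constants grow rapidly with $LT$, and the maps $f$ and $g$ may be expensive to evaluate. Particular models may also be far more reducible than the worst case. We have not determined the sharp rates for smoother right-hand sides, nor whether Theorem 1(ii) extends to nonlinear dissipative terms of arbitrary stiffness.
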